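# Image manifolds at finite resolution and the metrics which Isomap recovers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Grimes showed that when a black planar object with smooth boundary is articulated and blurred by a Gaussian, the renormalized length of each fixed path tends to a Riemannian length. They proposed the resulting metric as a model for Isomap on digital images. We extend their length formula to a uniform asymptotic formula for the distance between two images, valid for every ratio of displacement to blur. It covers scenes of bounded variation in any dimension, occlusion, general kernels, and sampling on a pixel grid.

From this formula we obtain convergence of geodesic distances, and of the graph distances which Isomap computes. With blur $h$ and neighborhood radius $\varepsilon$, the limit depends on $\kappa=\lim\varepsilon^2/h$. It is the Donoho–Grimes metric when $\kappa=0$ and an explicit Finsler metric otherwise. For Gaussian blur we determine all translation families for which isometry holds. When $\kappa>0$, the only planar convex figures which qualify are those of constant width. For models such as a translated square, $N$ random images with $p$ parameters suffice for consistency if and only if $Nh^p/\log N\to\infty$.

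**Keywords:** Isomap; Articulated Images; Bounded Variation; Finsler Metric; Constant Width.

## 1 Introduction

Pictures of a moving object form a family $\{I_\theta\}$ indexed by a few parameters. Isomap [1] tries to recover those parameters from an unlabeled sample. It links images which are close, measures shortest paths in the resulting graph, and looks for a Euclidean configuration with the same distances.

Edges make this hard to analyze, because they give paths in the family infinite length in $L^2$. Donoho and Grimes [2] dealt with the difficulty by blurring at scale $h$ and renormalizing. Their main result [2, Theorems 3.1 and 3.2] concerns the indicator of a smooth planar set $B_t$ whose boundary moves with normal speed $\sigma$. It says that the limiting length is proportional to

$$\int_0^1\Big(\int_{\partial B_t}\sigma^2\Big)^{1/2}dt. \tag{1.1}$$

They then exhibited many families for which (1.1) is Euclidean length in the parameters.

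### 1.1 Validating the Continuum Model

The passage in [2] from (1.1) to digital data is heuristic. This leaves a

> **Basic Question:** as the pixels shrink and the sample grows, do the distances computed by Isomap converge to the metric defined by (1.1)?

Three issues stand in the way.

- *Scenes.* Images have texture, irregular edges, and objects which hide one another.
- *Sensors.* A camera need not have a radial kernel, and it records values only on a grid.
- *Order of limits.* Formula (1.1) fixes a path, lets the steps along it shrink, and only then lets $h\to0$. Isomap chooses its paths after $h$ is given, and its steps may be much longer than $h$.

Several earlier results bear on these issues. Grimes [3] extended (1.1) to piecewise smooth boundaries. Wakin et al. [4] studied the multiscale tangent structure of image manifolds and the effect of occlusion. The convergence theorems for Isomap in [5, 6] concern a fixed space with finite intrinsic distances.

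The closest analytic work concerns translates of a single function. Miranda et al. [7] treat heat smoothing of sets of finite perimeter, and Galerne [8] treats their covariogram. Poliakovsky shows that difference quotients [9, Theorem 1.1] and mollified gradients (see [10, (1.3)]) of bounded $BV$ functions lead to integrals of the squared jump. For pure translations without a grid, our Theorem 3.1 is essentially a variant of these results. Svane [11] obtains boundary integrals from grey-scale pixel values, in the mean over a random grid.

### 1.2 Results

We address the three issues together.

- Theorem 3.1 gives the distance between two nearby images, uniformly in the ratio of displacement to blur.
- Theorem 3.2 extends (1.1) to layered $BV$ scenes and to general sensors on a fixed grid. It also shows that geodesic distances converge, not only the lengths of fixed paths.
- Theorem 3.3 answers the Basic Question. There is a one-parameter family of limits, and (1.1) is one end of it.
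- Theorems 4.1 and 5.1 decide when these limits are Euclidean, for translations and for independently moving parts.
- Theorem 5.2 gives a necessary and sufficient sample size.

Section 2 sets up the model and Section 3 states the limit theorems. Sections 4 and 5 apply them. Section 6 shows what happens when hypotheses are dropped. The limit theorems are proved in the appendices.

## 2 Graph Distance Between Images

Throughout, images are functions on $\mathbb R^d$ with $d\ge2$, and $\mathcal H$ is $(d-1)$-dimensional Hausdorff measure. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, with nonempty interior. Our reference for functions of bounded variation is [12].

### 2.1 Layered Scenes

A *layer* is a bounded, compactly supported, possibly vector-valued $BV$ function $u_j$. It is moved by diffeomorphisms $\Phi^j_\theta$ of $\mathbb R^d$, jointly $C^2$ in $(\theta,x)$ for $\theta$ in a neighborhood of $\Theta$. Put $u^j_\theta=u_j\circ(\Phi^j_\theta)^{-1}$. A *scene* is a family

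$$I_\theta=F(u^1_\theta,\dots,u^K_\theta),$$

where $F$ is real-valued and locally Lipschitz, with $F(0)=0$. For example, if $u_j$ consists of a mask $m_j$ and a texture $t_j$, then $F=m_1t_1+(1-m_1)m_2t_2$ places one object in front of another. We assume:

- **(S1)** For each $\theta\in\Theta$, the jump sets of distinct layers $u^j_\theta$ meet in $\mathcal H$-null sets.
- **(S2)** Either $F$ is linear, or $|Du_j|(B(x,\ell))\le C\ell^{d-1}$ for all $j$ and all balls.

Edges may therefore cross or touch. For a single layer the conditions are no restriction, since we can replace $u_1$ by $F(u_1)$. In particular, every bounded set of finite perimeter is allowed.

Let $J_\theta$ be the union of the jump sets. At $\mathcal H$-almost every $x\in J_\theta$ exactly one layer $j$ jumps, with unit normal $n(x)$, and $I_\theta$ has two one-sided approximate limits. The *contrast* $a(x)$ is their absolute difference; it vanishes on hidden edges. The *normal speed* in the parameter direction $v$ is

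$$\sigma_v(x)=\big\langle n(x),(\partial_v\Phi^j_\theta)\big((\Phi^j_\theta)^{-1}x\big)\big\rangle .$$

The scene is *identifiable* if $\theta\mapsto I_\theta\in L^2$ is injective on $\Theta$ and $\int_{J_\theta}a^2\sigma_v^2\,d\mathcal H>0$ for all $\theta\in\Theta$ and $v\ne0$.

### 2.2 Sensors

A *kernel* is an almost everywhere continuous Borel function $\phi\in BV(\mathbb R^d)$ with $\int\phi=1$ and $|\phi(x)|\le C(1+|x|)^{-d-2}$. Examples are the standard Gaussian density and the indicator of a unit pixel. With $\phi_h=h^{-d}\phi(\cdot/h)$, set

$$\|f\|_h^2=\int|\phi_h\star f|^2\,dm_h .$$

For a *continuous sensor*, $m_h$ is Lebesgue measure. For a *digital sensor*, $m_h$ puts mass $h^d$ at each point of $h\mathbb Z^d$. In the digital case only, we assume:

- **(S3)** For each $\theta\in\Theta$, the points of $J_\theta$ whose normal is parallel to a nonzero integer vector form an $\mathcal H$-null set.

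This holds for strictly convex bodies, and for translates of a polygon in generic orientation.

The response of the sensor to an edge with normal $n$ is described by

$$\phi_n(y)=\int_{\langle x,n\rangle=y}\phi\,d\mathcal H,\qquad A_n(t)=\int\phi_n(y)\phi_n(y+t)\,dy,\qquad W_n(t)=\int_0^1\!\!\int_0^1A_n((\tau-\tau')t)\,d\tau\,d\tau'.$$

For $t>0$ we have $t^2W_n(t)=\|\phi_n\star1_{[0,t]}\|_2^2$. Thus $W_n$ is even, bounded, continuous and positive, and $W_{-n}=W_n$. Moreover

$$|t|W_n(t)\le\|\phi\|_1^2,\qquad |t|W_n(t)\to1\quad(|t|\to\infty). \tag{2.1}$$

For the Gaussian, $A_n(t)=(4\pi)^{-1/2}e^{-t^2/4}$.

### 2.3 Geodesic and Graph Distances

For a continuous path $\vartheta:[0,1]\to\Theta$, let $L_h(\vartheta)$ be the supremum over partitions of $\sum\|I_{\vartheta(t_{i+1})}-I_{\vartheta(t_i)}\|_h$. The geodesic distance $G_h(\theta,\theta')$ is the infimum of $L_h$ over paths joining $\theta$ to $\theta'$.

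Given a finite sample from $\Theta$, join two sample points when $\|I_\theta-I_{\theta'}\|_h\le\varepsilon$, and give the link that length. Let $D(\theta,\theta')$ be the shortest-path distance in this graph. It is the input which Isomap passes to multidimensional scaling.

## 3 The Abstract Manifolds $\mathcal M_\kappa$

### 3.1 Calculation of Lengths

For a unit vector $e$ and $0\le s<\infty$, put

$$P(\theta,e,s)=(1+s)\int_{J_\theta}a^2\sigma_e^2\,W_n(s\sigma_e)\,d\mathcal H,\qquad P(\theta,e,\infty)=\int_{J_\theta}a^2|\sigma_e|\,d\mathcal H .$$

**Theorem 3.1** *For every scene and sensor as in Section 2,*

$$\|I_{\theta+v}-I_\theta\|_h^2=\frac1h\int_{J_\theta}a^2\sigma_v^2\,W_n\Big(\frac{\sigma_v}{h}\Big)d\mathcal H+o\Big(\frac{|v|^2}{h+|v|}\Big) \tag{3.1}$$

*as $h+|v|\to0$, uniformly in $\theta\in\Theta$, in the direction of $v$, and in $|v|/h$. The function $P$ is continuous on $\Theta\times S^{p-1}\times[0,\infty]$.*

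Steps much shorter than $h$ are governed by the quadratic form

$$g_\theta(v)=\int_{J_\theta}a^2\sigma_v^2\,W_n(0)\,d\mathcal H .$$

Write $\lambda(\vartheta)=\int_0^1g_{\vartheta}(\dot\vartheta)^{1/2}dt$, and let $\delta_0$ be the associated path distance on $\Theta$.

**Theorem 3.2** *There are numbers $\eta_h\to0$ such that, for small $h$, every Lipschitz path in $\Theta$ satisfies*

$$\big|\sqrt h\,L_h(\vartheta)-\lambda(\vartheta)\big|\le\eta_h\int_0^1|\dot\vartheta|\,dt .$$

*If the scene is identifiable, then $\sqrt h\,G_h(\theta,\theta')/\delta_0(\theta,\theta')\to1$ uniformly over $\theta\ne\theta'$.*

A smoothly moving smooth boundary is carried, locally in $\theta$, by ambient diffeomorphisms. For its indicator and the Gaussian kernel, $a=1$ and $W_n(0)$ is constant. Dividing by the length of a landmark path then gives Theorems 3.1 and 3.2 of [2].

### 3.2 Calculation of the Isomap Distance

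**Definition 3.1** *For $0\le\kappa<\infty$ let*

$$q_{\theta,\kappa}(v)=(1+\kappa)\int_{J_\theta}a^2\sigma_v^2\,W_n\big(\sqrt{\kappa(1+\kappa)}\,\sigma_v\big)\,d\mathcal H,\qquad q_{\theta,\infty}(v)=\int_{J_\theta}a^2|\sigma_v|\,d\mathcal H .$$

*Let $|\cdot|_{\theta,\kappa}$ be the gauge of the set $\{q_{\theta,\kappa}\le1\}$. Let $\delta_\kappa$ be the distance obtained by minimizing $\int|\dot\vartheta|_{\vartheta,\kappa}\,dt$ over paths in $\Theta$, and put $\mathcal M_\kappa=(\Theta,\delta_\kappa)$. We say that* **isometry holds at $\kappa$** *if $\delta_\kappa$ is a constant multiple of Euclidean distance.*

For $\kappa=0$ this agrees with the earlier $\delta_0$. As $\kappa$ runs from $0$ to $\infty$, the gauge passes from a weighted $L^2$ norm of the normal speed to a weighted $L^1$ norm.

**Theorem 3.3** *Let the scene be identifiable and the kernel log-concave. Then the gauges $|\cdot|_{\theta,\kappa}$ are norms, continuous in $(\theta,\kappa)$. Suppose that $h,\varepsilon\to0$ with $\varepsilon^2/h\to\kappa\in[0,\infty]$, and that the covering radius of the sample in $\Theta$ is $o(\varepsilon\sqrt{h+\varepsilon^2})$. Then*

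$$\max_{\theta,\theta'}\Big|\sqrt{h+\varepsilon^2}\;D(\theta,\theta')-\delta_\kappa(\theta,\theta')\Big|\to0,$$

*where the maximum is over all pairs of sample points.*

The Gaussian, the pixel indicator and their convolution are all log-concave. Theorem 3.1 is proved in Appendix A, and the other two theorems in Appendix B.

As an illustration, translate the unit square and use the continuous Gaussian sensor. Then $\delta_0$ is a multiple of Euclidean distance, as found in [2]. On the other hand $q_{\theta,\infty}(v)=2|v_1|+2|v_2|$. When $\varepsilon^2\gg h$, Isomap therefore measures $\ell^1$ distance, however many images it is given.

## 4 Simple Examples

### 4.1 Translating an Arbitrary Object

Let $I_\theta=u(\cdot-\theta)$ be identifiable, so that $p=d$ and $\sigma_v=\langle n,v\rangle$. The *edge measure* $S$ is the even measure on the unit sphere obtained by pushing $a^2\,d\mathcal H$ forward under $n$ and symmetrizing.

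**Theorem 4.1** *Let the kernel be Gaussian.*

*(a) Isometry holds at $\kappa=0$ if and only if $\int nn^{T}dS$ is a multiple of the identity.*

*(b) For any given $\kappa\in(0,\infty]$, isometry holds at $\kappa$ if and only if $S$ is a multiple of the uniform measure.*

**Proof.** The norms do not depend on $\theta$ and $\Theta$ is convex. So isometry holds exactly when $\{q_{\theta,\kappa}=1\}$ is a sphere. This gives (a), and sufficiency in (b).

For necessity, isometry makes $\int b(\langle n,e\rangle^2)\,dS(n)$ independent of the unit vector $e$. Here $b(x)=\sqrt x$ if $\kappa=\infty$, and otherwise $b(x)=xW(c\sqrt x)$ for some $c>0$. Since $(t^2W)''=2A$, in the second case

$$b'(x)=(4\pi)^{-1/2}\int_0^1e^{-c^2\tau^2x/4}\,d\tau .$$

In both cases, each derivative $b^{(j)}$ with $j\ge1$ has a strict constant sign on $(0,1)$.

By the Funk–Hecke formula [13], the kernel $b(\langle n,e\rangle^2)$ acts on spherical harmonics of degree $2j$ as multiplication by a nonzero constant times

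$$\beta_j=\int_0^1b(x)\,\pi_j(x)\,x^{-1/2}(1-x)^{(d-3)/2}dx ,$$

where $\pi_j$ is the monic orthogonal polynomial of degree $j$ for this weight. Subtract from $b$ the polynomial of degree less than $j$ which interpolates it at the zeros of $\pi_j$. This leaves $\beta_j$ unchanged. The remainder is $b^{(j)}(\xi_x)\pi_j(x)/j!$ with $\xi_x\in(0,1)$, so the integrand now has one sign, and $\beta_j\ne0$.

It follows that $S$ annihilates all harmonics of positive even degree. Since $S$ is even, it is uniform. □

The case $\kappa=\infty$ of (b) is the classical injectivity of the cosine transform on even measures [13].

For the indicator of a convex body, $q_{\theta,\infty}(e)$ is twice the area of its shadow in direction $e$. Hence isometry at any $\kappa>0$ is equivalent to *constant brightness*, which in the plane means *constant width*. The Reuleaux triangle works for every $\kappa$. Among the convex figures with 4-fold symmetry covered by [2, Theorem 4.1], only the disk works for $\kappa>0$, since a centrally symmetric figure of constant width is a disk.

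For a pivoted disk, rotation invariance makes the one-dimensional norm independent of $\theta$. So both models tested numerically in [2] happen to be isometric at every $\kappa$.

### 4.2 Square Pixels

The question whether the renormalized metric depends on the smoothing was raised in [2, Section 3]. By Theorem 3.2, the kernel enters only through $W_n(0)$. All radial kernels therefore give the same metric up to scale.

Square pixels give a different one. For $d=2$, let $\alpha\ge\beta$ be the numbers $|n_1|,|n_2|$. Then $\phi_n$ is a trapezoid of height $1/\alpha$, with a top of length $\alpha-\beta$ and two ramps of length $\beta$. Thus

$$W_n(0)=\frac1\alpha-\frac{\beta}{3\alpha^2}.$$

This weight is invariant under quarter turns, so 4-fold symmetry still gives isometry at $\kappa=0$.

The extension to 3-fold symmetry, credited to de Silva in [2], does not survive. For an equilateral triangle with normals $n^1,n^2,n^3$, the matrices $n^i(n^i)^T$ are linearly independent and sum to $\frac32 Id$. Isometry therefore requires three equal weights. If $n^1=(1,0)$, the first weight is $1$ and the others are $2/\sqrt3-2/9\approx0.93$. They remain unequal after a small generic rotation, which ensures (S3).

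## 5 Variations

### 5.1 Independently Moving Parts

**Theorem 5.1** *Let the scene be identifiable and the kernel Gaussian. Suppose that at an interior point $\theta$ there are nonzero directions $v,v'$ with $a\,\sigma_v\sigma_{v'}=0$ almost everywhere. Then for no $\kappa\in(0,\infty]$ is $\mathcal M_\kappa$ isometric to a subset of a Hilbert space.*

**Proof.** Write $q=q_{\theta,\kappa}$ and scale so that $q(v)=q(v')=1$. We have $q(v/\sqrt2)>\frac12$, and likewise for $v'$. For finite $\kappa$ this holds because $W$ is strictly decreasing on $[0,\infty)$, and for $\kappa=\infty$ by homogeneity. The two speeds have disjoint supports on the visible edges, so $q((v\pm v')/\sqrt2)>1$. That is, $|v\pm v'|_{\theta,\kappa}>\sqrt2$.

Consider the parallelogram at $\theta$ spanned by $tv$ and $tv'$. For small $t$, the sum of its squared diagonals in $\delta_\kappa$ exceeds the sum of its squared sides. No four points of a Hilbert space have this property. □

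An example is a collection of two or more equal disks confined to separate columns. Isometry holds at $\kappa=0$, as in [2, Theorem 6.3]. For $\kappa>0$ it fails, and no change of parameters restores it.

### 5.2 Random Samples

Draw $N$ independent uniform points from $\Theta$, and let $h=h_N\to0$ be given. Call Isomap *consistent* if there are deterministic $\varepsilon_N\to0$ and $c_N>0$ such that

$$\max_{\theta,\theta'}\big|c_ND(\theta,\theta')-|\theta-\theta'|\big|\to0\quad\text{in probability}.$$

**Theorem 5.2** *Let the scene be identifiable, the kernel log-concave, and $p\ge2$. Suppose that the norms $|\cdot|_{\theta,\kappa}=|\cdot|_\kappa$ do not depend on $\theta$, and that isometry holds at $\kappa=0$ but at no $\kappa\in(0,\infty]$. Then Isomap is consistent if and only if*

$$Nh^p/\log N\to\infty .$$

With the continuous Gaussian sensor, this applies to the square, to every other convex 4-fold symmetric figure except the disk, and to the separated disks above.

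**Proof.** Put $\rho_N=(\log N/N)^{1/p}$ and $r=\varepsilon\sqrt{h+\varepsilon^2}$. Note that $r/h\to\sqrt{\kappa(1+\kappa)}$ when $\varepsilon^2/h\to\kappa$. We use two standard facts about uniform samples [14]. With probability tending to one, the covering radius is at most $C\rho_N$, and some sample point is at distance at least $c\rho_N$ from all the others.

If $\rho_N=o(h)$, choose $\varepsilon$ so that $\rho_N\ll r\ll h$, and apply Theorem 3.3 with $\kappa=0$.

Conversely, suppose that Isomap is consistent and that $h\le C\rho_N$ along a subsequence. Passing to a further subsequence, let $\varepsilon^2/h\to\kappa$ and $c_N\varepsilon/r\to\gamma\in[0,\infty]$. By Lemma B.2, links have parameter length $O(r)$. Consistency requires a connected graph, so $r\ge c'\rho_N$. Hence $\kappa>0$ and $Nr^p\to\infty$. The lower bound in Lemma B.2, together with the density of the sample, gives $\gamma|v|_\kappa\le|v|$ for all $v$.

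For the reverse inequality, take linearly independent $v,v'$ with $|v|_\kappa=|v'|_\kappa=1$, an interior point $\theta_0$, and small $T,\eta>0$. Consider the sites

$$z_{ij}=\theta_0+r\big(i(1-4\eta)v+j\eta v'\big),\qquad 0\le j\le i\le T/r .$$

Surround them by $|\cdot|_\kappa$-balls of radius $\eta'r$, with $\eta'\le\eta$ fixed and small enough to make the balls disjoint. Sample points in the balls at $(i,j)$ and at $(i+1,j)$ or $(i+1,j+1)$ are within $(1-\eta)r$ in this norm. By Lemma B.2 they are linked.

With probability tending to one, the sample contains a Poisson sample of mean size $N/2$. That sample occupies the balls independently, each with probability tending to one. In planar oriented site percolation, the probability of an infinite open path from the origin tends to one with the site probability, by the contour argument [15, Section 10].

So, with probability tending to one, there are sample points $x,x'$ with

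$$D(x,x')\le\varepsilon T/r,\qquad |x'-x-Tv|_\kappa\le5\eta T+o(1).$$

Consistency gives $|v|\le\gamma+C\eta$. Letting $\eta\to0$, we conclude that $\gamma|\cdot|_\kappa=|\cdot|$. This is isometry at some $\kappa>0$, a contradiction. □

A figure of constant width, by contrast, is recovered under Gaussian blur for every sequence $h_N\to0$. It suffices to take $r\gg\rho_N+h$.

## 6 Failures

### 6.1 Shared Edges

Without (S1), the limit of the geodesic distances can be strictly smaller than the infimum of the limiting lengths, which is how [2] defines its metric. Let $B_\rho$ be the centered disk of radius $\rho$. Use the continuous Gaussian sensor on the binary images

$$I_{R,b}=1_{B_{R-b}}-1_{B_R}+1_{B_{R+b}},\qquad(R,b)\in[1,2]\times[0,\tfrac12].$$

Let $\mathcal H_\rho$ be arclength on $\partial B_\rho$. The velocity of a path of images is

$$(\dot R-\dot b)\mathcal H_{R-b}-\dot R\,\mathcal H_R+(\dot R+\dot b)\mathcal H_{R+b}.$$

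In polar coordinates, Laplace's method gives

$$h\langle\phi_h\star\mathcal H_\rho,\phi_h\star\mathcal H_{\rho'}\rangle=\sqrt{\pi\rho\rho'}\,e^{-(\rho-\rho')^2/4h^2}+o(1)$$

uniformly for $\rho,\rho'\in[\frac12,3]$. Along a fixed path, $h$ times the squared speed therefore tends to $\sqrt\pi R\dot R^2$ where $b=0$, and to at least that where $b>0$. So the least limiting length from $(1,0)$ to $(2,0)$ is $\delta=\pi^{1/4}\int_1^2\sqrt R\,dR$.

Now travel instead along $b=\beta h$, where $e^{-\beta^2/4}=\frac34$. Entering and leaving this line cost $O(h)$ after renormalization. Along it the squared speed is multiplied, in the limit, by $3-4\cdot\frac34+2(\frac34)^4=\frac{81}{128}$. Hence $\limsup\sqrt h\,G_h<0.8\,\delta$.

### 6.2 Edges Aligned with the Grid

Condition (S3) cannot be dropped either. Let $\phi$ be uniform on $[-\frac14,\frac14]^2$, and let $1/h$ be an integer. An axis-parallel unit square can be placed with all its sides in the gaps between the sensitive areas. Small translations then change no pixel, contrary to (3.1).

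### 6.3 Infinite Perimeter

Finite perimeter is necessary for the scaling in Theorem 3.2; compare [7, 8]. For translates of a bounded measurable set $B$ under the continuous Gaussian sensor, $G_h(\theta,\theta+v)=\|\partial_v(\phi_h\star1_B)\|_2$. If $\sqrt h\,G_h$ stays bounded, Plancherel's theorem gives $\int_{|\xi|\le R}|\xi|^2|\widehat{1_B}|^2\le CR$ for large $R$. Summing over dyadic shells gives $\int_{|\xi|>R}|\widehat{1_B}|^2\le C/R$. With $R=1/|v|$ we obtain

$$\|1_{B+v}-1_B\|_1=\|1_{B+v}-1_B\|_2^2\le C|v|,$$

so $1_B\in BV$.

## 7 Conclusion

The length formula of Donoho and Grimes extends, with weights for contrast and sensor, to rough, textured and occluded scenes on a pixel grid. It describes Isomap when neighboring images differ by a displacement much smaller than the blur. Larger neighborhoods produce a Finsler geometry, in which most of the isometries considered here are lost. For such models, sharper images require more samples.

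We have treated finitely many parameters and $\varepsilon$-neighborhoods, and we have given no rates. We do not claim that (S2) is the weakest possible condition.

## A Proof of Theorem 3.1

**Notation.** Put $\omega(x)=(1+|x|)^{-d-2}$ and $\omega_h=h^{-d}\omega(\cdot/h)$. We write $\mu|_Z$ for the restriction of a measure and $\Phi_\#\mu$ for its image. We use the following facts from [12, Theorems 2.56 and 3.78, Proposition 3.92], for $u\in BV$ with jump set $J_u$.

- **(F1)** Up to an $\mathcal H$-null set, $J_u$ is covered by countably many boundaries of bounded $C^1$ open sets, with matching normals almost everywhere. On $J_u$, $Du=(u^+-u^-)\otimes n\,\mathcal H$. Outside $J_u$, $\mathcal H$-almost every point is a Lebesgue point of $u$.
- **(F2)** If $Z$ is $\sigma$-finite for $\mathcal H$, then $|Du|(Z\setminus J_u)=0$.
- **(F3)** For a finite measure $\mu\ge0$, the set where $\limsup_{\ell\to0}\ell^{1-d}\mu(B(x,\ell))>0$ is $\sigma$-finite for $\mathcal H$. It meets each $\mu$-null Borel set in an $\mathcal H$-null set.

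Take $\theta_k\to\theta$ in $\Theta$, unit vectors $e_k\to e$, and positive $r_k,h_k\to0$ with $r_k/h_k\to s\in[0,\infty]$. We drop the index on $r$ and $h$, and put $f_k=I_{\theta_k+re_k}-I_{\theta_k}$. It is enough to show that

$$\frac{h+r}{r^2}\,\|f_k\|_h^2\to P(\theta,e,s). \tag{A.1}$$

Indeed, once (A.1) is known for all such sequences, a diagonal argument shows that $P$ is continuous. For $v=re$, the main term of (3.1) is $r^2P(\theta,e,r/h)/(h+r)$, so compactness gives the uniform statement.

Replacing $u_j$ by $u^j_\theta$, we may assume that each $\Phi^j_\theta$ is the identity. Write $\Phi^j_{k,t}=\Phi^j_{\theta_k+tre_k}$, with inverse $T^j_{k,t}$. These maps tend to the identity in $C^1$ on compact sets, uniformly in $t\in[0,1]$.

**Lemma A.1** *For bounded $f\in BV$, $\;\big|\|f\|_h-\|f\|_2\big|^2\le Ch\|f\|_\infty|Df|(\mathbb R^d)$.*

**Proof.** Let $\tilde f(x)$ be $\phi_h\star f$ evaluated at $x$, or at the nearest grid point in the digital case. Then $\|f\|_h=\|\tilde f\|_2$, and

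$$|\tilde f(x)-f(x)|\le C\int\omega_h(y)\,|f(x-y)-f(x)|\,dy .$$

The right side is at most $C\|f\|_\infty$, and its integral is at most $Ch|Df|(\mathbb R^d)$. □

Until the last paragraph of this appendix, assume $s<\infty$. Define

$$X_k=\frac hr\,\phi_h\star f_k,\qquad E_k=h^{-1}X_k^2\,m_h .$$

The measure $E_k$ has mass $hr^{-2}\|f_k\|_h^2$. We shall identify its limit by computing a density, in the manner of the blow-up method [16].

Two elementary estimates will be used. Summing over cubes of side $h$ gives, for any measure $\nu\ge0$,

$$\omega_h\star\nu\le Ch^{-d}\sup_x\nu(B(x,h)). \tag{A.2}$$

Also $\int_{|x-y|\ge Rh}\omega_h(x-y)\,dm_h(x)\le C/(1+R)$ for all $y$ and $R\ge0$. Therefore, if $\nu_k\ge0$ have a common compact support and $\nu_k\to\nu$ weakly, then

$$(\omega_h\star\nu_k)\,m_h\ \text{ is bounded and tight, and its weak limit points are }\le C\nu. \tag{A.3}$$

**Lemma A.2** *Let $\mu_k=\sum_j\int_0^1(\Phi^j_{k,t})_\#|Du_j|\,dt$. Then $|f_k|\,dx\le Cr\mu_k$ and $|X_k|\le C$.*

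**Proof.** If $w\in BV_{loc}$ and $Dw$ is supported in a given compact set, then

$$|w\circ T^j_{k,1}-w\circ T^j_{k,0}|\,dx\le Cr\int_0^1(\Phi^j_{k,t})_\#|Dw|\,dt. \tag{A.4}$$

For smooth $w$, this follows by differentiating in $t$ and changing variables. The general case follows by mollification. Since $F$ is locally Lipschitz, (A.4) gives the first claim, and hence $|X_k|\le Ch\,\omega_h\star\mu_k$.

Under the growth condition in (S2), $\mu_k(B(x,h))\le Ch^{d-1}$, and (A.2) gives the second claim.

If instead $F$ is linear, it suffices to treat one scalar layer $u$. By mollification we may take $u$ smooth, provided the bound depends only on $\|u\|_\infty$ and the support. The function $u_t=u\circ T_{k,t}$ satisfies $\partial_tu_t=-rV_t\cdot\nabla u_t$, with $V_t$ bounded in $C^1$ on the support. Hence

$$|\phi_h\star\partial_tu_t|\le r\,|D\phi_h|\star|V_tu_t|+r\,|\phi_h|\star|u_t\operatorname{div}V_t|\le Cr\|u\|_\infty/h .$$

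Now integrate in $t$. □

**Lemma A.3** *The measures $E_k$ are bounded and tight. Every weak limit point $E$ is absolutely continuous with respect to $\mathcal H|_{J_\theta}$.*

**Proof.** By Lemma A.2, $E_k\le C(\omega_h\star\mu_k)m_h$, so (A.3) gives the first assertion.

By (F2) and (F3), $\ell^{1-d}|Du_j|(B(x,\ell))\to0$ for $|Du_j|$-almost every $x\notin J_{u_j}$. Fix $\eta>0$. By Egorov's theorem the convergence is uniform on a Borel set $Y_j$ with $|Du_j|(\mathbb R^d\setminus(Y_j\cup J_{u_j}))<\eta$.

Split $\mu_k=\mu_k'+\mu_k''$, where $\mu_k'$ comes from the restrictions to the sets $Y_j$. Then $\sup_x\mu_k'(B(x,h))=o(h^{d-1})$, so (A.2) gives $|X_k|\le o(1)+Ch\,\omega_h\star\mu_k''$ uniformly. Multiplying by $|X_k|/h$ and using Lemma A.2, we get

$$E_k\le o(1)\,(\omega_h\star\mu_k)m_h+C(\omega_h\star\mu_k'')m_h .$$

By (A.3), $E\le C\sum_j|Du_j|\big|_{\mathbb R^d\setminus Y_j}$, with $C$ independent of $\eta$. Let $\eta\to0$ and use (F1). □

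We next study a single $C^1$ edge. Let $\Omega$ be a bounded $C^1$ open set with boundary $\Gamma$ and outward normal $n$, moved by one of the motions $\Phi=\Phi^j$. Put $V=\partial_e\Phi_\theta$ and $\sigma=\langle n,V\rangle$. Let $f_k^\Omega,X_k^\Omega,E_k^\Omega$ be the quantities above for the layer $1_\Omega$. Lemmas A.2 and A.3 apply to them, since neither uses (S3).

For a digital sensor, let $\Gamma^*$ be the part of $\Gamma$ where $n$ is parallel to no nonzero integer vector, and let $\nu_{k,t,y}$ be counting measure on $\mathbb Z^d-\Phi_{k,t}(y)/h$. For a continuous sensor, let $\Gamma^*=\Gamma$ and let $\nu_{k,t,y}$ be Lebesgue measure.

**Lemma A.4** *For continuous, compactly supported $H$ on $[0,1]\times\Gamma\times\mathbb R^d$,*

$$\int_0^1\!\!\int_{\Gamma^*}\!\int H(t,y,\xi)\,d\nu_{k,t,y}(\xi)\,d\mathcal H(y)\,dt\to\int_0^1\!\!\int_{\Gamma^*}\!\int H(t,y,\xi)\,d\xi\,d\mathcal H(y)\,dt .$$

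**Proof.** Only the digital case needs an argument. The function $\sum_{z\in\mathbb Z^d}H(t,y,z-\tau)$ is continuous and periodic in $\tau$, so its Fejér means converge uniformly. It therefore suffices to show, for fixed $t$ and $l\in\mathbb Z^d\setminus\{0\}$, that

$$\int_\Gamma c(y)\exp\big(2\pi i\langle l,\Phi_{k,t}(y)\rangle/h\big)\,d\mathcal H(y)\to0$$

whenever $c\in L^1(\Gamma)$ vanishes where $n$ is parallel to $l$.

By density and a partition of unity, we may take $c$ continuous and compactly supported in a $C^1$ chart whose first coordinate is $\langle l,y\rangle$. Replace that coordinate by $\langle l,\Phi_{k,t}(y)\rangle$. For large $k$ this gives charts near the support which converge in $C^1$. In these charts the integral is a Fourier transform, at a frequency of size $1/h$, of functions converging in $L^1$. The Riemann–Lebesgue lemma completes the proof. □

The next calculation follows the outline of [2, Appendix A], adding a finite displacement and a grid.

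**Lemma A.5** *Every weak limit point $E^\Omega$ of $E_k^\Omega$ agrees on $\Gamma^*$ with $\sigma^2W_n(s\sigma)\,\mathcal H$.*

**Proof.** The transport formula for a moving domain gives

$$r^{-1}f^\Omega_k\,dx=\int_0^1(\Phi_{k,t})_\#\big(\gamma_{k,t}\,\mathcal H|_\Gamma\big)\,dt. \tag{A.5}$$

Here $\gamma_{k,t}$ is the normal speed times the tangential Jacobian, so $\gamma_{k,t}\to\sigma$ uniformly.

First suppose that $\phi$ is continuous with compact support, and otherwise subject only to $|\phi|\le C\omega$. For $y\in\Gamma$ and bounded $\xi$, (A.5) gives

$$X_k^\Omega(\Phi_{k,t}(y)+h\xi)=\int_0^1\!\!\int_\Gamma h^{1-d}\phi\Big(\xi+\frac{\Phi_{k,t}(y)-\Phi_{k,t'}(y')}h\Big)\gamma_{k,t'}(y')\,d\mathcal H(y')\,dt'.$$

Only points with $|y-y'|=O(h)$ contribute. For these, the fraction equals $(y-y')/h+(t-t')sV(y)+o(1)$. The surface $(y-\Gamma)/h$ converges locally in $C^1$ to $n(y)^\perp$. So, uniformly in $t$, $y$ and bounded $\xi$, the expression tends to

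$$\sigma(y)\int_0^1\phi_n\big(\langle n,\xi\rangle+(t-t')s\sigma(y)\big)\,dt'.$$

Now write $E_k^\Omega=X_k^\Omega\,(\phi_h\star r^{-1}f_k^\Omega)\,m_h$ and use (A.5) again. For $\zeta\in C_c(\mathbb R^d)$ we obtain

$$\int\zeta\,dE_k^\Omega=\int_0^1\!\!\int_\Gamma\!\int H\,d\nu_{k,t,y}\,d\mathcal H\,dt+o(1),$$

$$H(t,y,\xi)=\zeta(y)\sigma(y)^2\phi(\xi)\int_0^1\phi_n\big(\langle n,\xi\rangle+(t-t')s\sigma(y)\big)dt'.$$

We have $|H|\le C|\zeta(y)|\omega(\xi)$ and $\iint H\,d\xi\,dt=\zeta\sigma^2W_n(s\sigma)$. Lemma A.4 therefore yields

$$\limsup_k\Big|\int\zeta\,dE^\Omega_k-\int_\Gamma\zeta\sigma^2W_n(s\sigma)\,d\mathcal H\Big|\le C\int_{\Gamma\setminus\Gamma^*}|\zeta|\,d\mathcal H. \tag{A.6}$$

A general kernel is Riemann integrable on balls. So, given $\eta>0$, there are $\phi',\psi\in C_c$, bounded by a fixed multiple of $\omega$, with

$$|\phi-\phi'|\le\psi+C\omega1_{\{|x|>1/\eta\}},\qquad\psi\ge0,\qquad\int\psi<\eta .$$

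Replacing $\phi$ by $\phi'$ changes $W_n$ by $O(\eta)$. By (A.2) and (A.5), $X_k^\Omega$ is bounded for both kernels, independently of $\eta$. Hence $\int\zeta\,dE_k^\Omega$ changes by at most

$$C\int_0^1\!\!\int_\Gamma|\zeta(y)|\int|\phi-\phi'|\,d\nu_{k,t,y}\,d\mathcal H\,dt+o(1).$$

By Lemma A.4 applied to $|\zeta(y)|\psi(\xi)$, this is at most $C\eta\|\zeta\|_\infty+C\int_{\Gamma\setminus\Gamma^*}|\zeta|\,d\mathcal H+o(1)$.

Thus (A.6) holds for every kernel. It says that $E^\Omega-\sigma^2W_n(s\sigma)\mathcal H|_\Gamma$ is carried by $\Gamma\setminus\Gamma^*$. □

**Lemma A.6** *Every weak limit point $E$ of $E_k$ equals $a^2\sigma_e^2W_n(s\sigma_e)\,\mathcal H|_{J_\theta}$.*

**Proof.** By Lemma A.3 and (F1), it suffices to find the density of $E$ on $J_{u_j}\cap\Gamma$ for each layer and each $\Gamma=\partial\Omega$ as above. Say $j=1$, and move $\Omega$ by $\Phi^1$. Pass to a subsequence along which both $E_k$ and $E_k^\Omega$ converge. By (S3), almost all of $J_{u_1}\cap\Gamma$ lies in $\Gamma^*$.

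Fix a typical point $x_0$ of this set. Let $u^{\rm in},u^{\rm out}$ be the one-sided limits of $u_1$ there, and let $c_j$ be the Lebesgue value of $u_j$ for $j\ge2$. Put

$$w_1=u_1-u^{\rm out}-(u^{\rm in}-u^{\rm out})1_\Omega,\qquad w_j=u_j-c_j\quad(j\ge2).$$

For almost every choice of $x_0$, and all $j$,

$$\ell^{-1}\int_{B(x_0,\ell)}|w_j|+|Dw_j|(B(x_0,\ell))=o(\ell^{d-1})\qquad(\ell\to0). \tag{A.7}$$

For the first term this is the definition of a jump point or a Lebesgue point. For $Dw_1$, apply (F3) to the part off $\Gamma$, and Lebesgue differentiation of the jump to the part on $\Gamma$. For $j\ge2$, conditions (S1), (F1) and (F2) give $|Du_j|(J_{u_1}\cap\Gamma)=0$, and (F3) applies.

Define

$$\Psi(\chi,w)=F\big(u^{\rm out}+(u^{\rm in}-u^{\rm out})\chi+w_1,\;c_2+w_2,\;\dots,\;c_K+w_K\big),$$

and let $\alpha=\Psi(1,0)-\Psi(0,0)$, so that $|\alpha|=a(x_0)$. On bounded sets $\Psi$ is Lipschitz in $w$, and so $|\Psi(1,w)-\Psi(0,w)-\alpha|\le C|w|$. Changing first $w$ and then $\chi$, we find

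$$|f_k-\alpha f_k^\Omega|\le C\sum_j|w_j\circ T^j_{k,1}-w_j\circ T^j_{k,0}|+C|f_k^\Omega|\sum_j|w_j\circ T^j_{k,0}|. \tag{A.8}$$

Let $Q_\ell$ be an open cube of side $\ell$ centered at $x_0$, with one axis along $n(x_0)$. Fix a small $\ell$, and take $k$ so large that $T^j_{k,t}Q_\ell\subset B(x_0,d\ell)$ for all $j$ and $t$. By (A.4) and (A.7), the first sum in (A.8) has integral $r\cdot o(\ell^{d-1})$ over $Q_\ell$.

Inside $Q_\ell$, the surface $\Phi^1_{k,t}(\Gamma)$ is a graph over $n(x_0)^\perp$ whose height changes by at most $Cr$ as $t$ varies. So each line parallel to $n(x_0)$ meets $\{f_k^\Omega\ne0\}\cap Q_\ell$ in length at most $Cr$. On an interval, a $BV$ function is bounded by the mean of its absolute value plus its variation. Integrating over these lines gives, for any $z\in BV(Q_\ell)$,

$$\int_{Q_\ell}|f_k^\Omega|\,|z|\le Cr\Big(\ell^{-1}\int_{Q_\ell}|z|+|Dz|(Q_\ell)\Big).$$

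Apply this to $z=w_j\circ T^j_{k,0}$ and use (A.7). Altogether,

$$\limsup_k\ r^{-1}\int_{Q_\ell}|f_k-\alpha f_k^\Omega|=o(\ell^{d-1}).$$

Since $X_k$ and $X_k^\Omega$ are bounded,

$$|E_k-\alpha^2E_k^\Omega|\le C\big(\omega_h\star r^{-1}|f_k-\alpha f_k^\Omega|\big)m_h .$$

The measures $r^{-1}|f_k-\alpha f_k^\Omega|\,dx$ have bounded mass. Take a weak limit point of them and use (A.3). As $Q_\ell$ is open, we get $|E-\alpha^2E^\Omega|(Q_\ell)=o(\ell^{d-1})$.

By Lebesgue differentiation on $\Gamma$, the density of $E$ at almost every such $x_0$ is $a(x_0)^2$ times that of $E^\Omega$. Lemma A.5 supplies the latter. □

Tightness and Lemma A.6 prove (A.1) for finite $s$.

Finally let $s=\infty$. Fix $s'\in(0,\infty)$ and put $h'=r/s'$. The functions $f_k$ are bounded in $BV\cap L^\infty$, so Lemma A.1 gives

$$r^{-1/2}\big|\|f_k\|_h-\|f_k\|_{h'}\big|\le C\sqrt{h/r}+C/\sqrt{s'}.$$

By the finite case, $r^{-1}\|f_k\|_{h'}^2\to s'\int a^2\sigma_e^2W_n(s'\sigma_e)\,d\mathcal H$. As $s'\to\infty$, this tends to $P(\theta,e,\infty)$ by (2.1) and dominated convergence. This proves (A.1) for $s=\infty$, and with it Theorem 3.1. □

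## B Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** By Theorem 3.1 and the uniform continuity of $P$,

$$\sqrt h\,\|I_{\theta+v}-I_\theta\|_h=g_\theta(v)^{1/2}+o(1)|v|$$

uniformly for $\theta\in\Theta$ and $|v|\le h^2$. Refining a partition does not decrease the sum defining $L_h$, so we need only consider partitions with steps this small. Since $g$ is continuous, the sums of the main terms tend to $\lambda(\vartheta)$ as the mesh tends to zero. This proves the first assertion.

For an identifiable scene, $g_\theta(v)\ge c|v|^2$, so the error is relative. For small $h$, a path with finite $L_h$ is then rectifiable and may be taken Lipschitz. We obtain $\sqrt h\,L_h=(1+o(1))\lambda$ uniformly over all such paths. Now take infima. □

From here on, the scene is identifiable and the kernel is log-concave.

**Lemma B.1** *The gauges $|v|_{\theta,\kappa}$ are norms, continuous in $(\theta,\kappa)\in\Theta\times[0,\infty]$. The number $q_{\theta,\kappa}(v)$ lies between $|v|_{\theta,\kappa}$ and $|v|_{\theta,\kappa}^2$.*

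**Proof.** Marginals and convolutions of log-concave functions are log-concave [17]. Hence $A_n$ is even, nonnegative, and nonincreasing on $[0,\infty)$. It follows that $W_n$ is nonincreasing there, and that $t^2W_n(t)$ is convex, its second derivative being $2A_n$.

So $q=q_{\theta,\kappa}$ is even, convex, and positive away from $0$, and

$$t^2q(v)\le q(tv)\le tq(v)\qquad(0\le t\le1).$$

This gives everything except continuity.

For finite $\kappa$ and $c=\sqrt{\kappa(1+\kappa)}$, we have

$$q_{\theta,\kappa}(te)=\frac{(1+\kappa)t^2}{1+ct}\,P(\theta,e,ct).$$

For $t>0$ this is jointly continuous, and it extends continuously to $q_{\theta,\infty}$. It is strictly increasing in $t$, so the value of $t$ at which it equals $1$ is continuous too. □

Put $r=\varepsilon\sqrt{h+\varepsilon^2}$. The next lemma makes no assumption on the sample.

**Lemma B.2** *Let $h,\varepsilon\to0$ with $\varepsilon^2/h\to\kappa$. The following hold uniformly over sample points.*

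*(a) Linked points satisfy $|\theta'-\theta|\le Cr$, and all pairs satisfy $\delta_\kappa\le(1+o(1))(r/\varepsilon)D$.*

*(b) For fixed $\eta>0$, points with $|\theta'-\theta|_{\theta,\kappa}\le(1-\eta)r$ are eventually linked.*

**Proof.** Write $\kappa'=\varepsilon^2/h$. Identifiability makes $P$ bounded away from zero. So Theorem 3.1 gives

$$\|I_{\theta+rv}-I_\theta\|_h^2=(1+o(1))\,\varepsilon^2q_{\theta,\kappa'}(v) \tag{B.1}$$

uniformly as $r|v|\to0$. By Lemma B.1, $|v|_{\theta,\kappa'}=(1+o(1))|v|_{\theta,\kappa}$, and $q_{\theta,\kappa'}(v)\le|v|_{\theta,\kappa'}$ on the unit ball. This proves (b).

For linked points, Lemma A.1 gives $\|I_{\theta'}-I_\theta\|_2\le\varepsilon+C\sqrt h$. The map $\theta\mapsto I_\theta\in L^2$ is continuous and injective on a compact set, so $|\theta'-\theta|\to0$ uniformly. Hence (B.1) applies to $v=(\theta'-\theta)/r$, and it shows that $q_{\theta,\kappa'}(v)\le1+o(1)$. By Lemma B.1,

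$$|v|_{\theta,\kappa'}\le(1+o(1))\,q_{\theta,\kappa'}(v)^{1/2}=(1+o(1))\,\|I_{\theta'}-I_\theta\|_h/\varepsilon .$$

In particular $|v|\le C$. Using the segment from $\theta$ to $\theta'$ and the continuity of the norms, we get

$$\delta_\kappa(\theta,\theta')\le(1+o(1))(r/\varepsilon)\|I_{\theta'}-I_\theta\|_h .$$

Summing along a path in the graph proves (a). □

**Proof of Theorem 3.3.** Since $r/\varepsilon=\sqrt{h+\varepsilon^2}$ and $\delta_\kappa$ is bounded, Lemma B.2(a) is the required lower bound.

For the upper bound we use the subdivision argument of [5]. Fix $\eta\in(0,\frac12)$, and join two sample points by a path of length at most $\delta_\kappa+\eta$ in $\mathcal M_\kappa$. Cut it into at most $1+(\delta_\kappa+\eta)/((1-2\eta)r)$ pieces, each of length at most $(1-2\eta)r$.

Move each cut point to a nearest sample point. This displaces it by $o(r)$. By continuity of the norms and Lemma B.2(b), consecutive points are then equal or linked. Each link has length at most $\varepsilon$, so

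$$\frac r\varepsilon\,D\le\frac{\delta_\kappa+\eta}{1-2\eta}+r$$

uniformly over pairs. Since $\eta$ is arbitrary, the theorem follows. □

## References

[1] J. B. Tenenbaum, V. de Silva, and J. C. Langford, "A global geometric framework for nonlinear dimensionality reduction," *Science*, vol. 290, pp. 2319–2323, 2000.

[2] D. L. Donoho and C. Grimes, "Image manifolds which are isometric to Euclidean space," *J. Math. Imaging Vision*, vol. 23, pp. 5–24, 2005.

[3] C. Grimes, "New methods in nonlinear dimensionality reduction," Ph.D. dissertation, Stanford University, 2003.

[4] M. B. Wakin, D. L. Donoho, H. Choi, and R. G. Baraniuk, "The multiscale structure of non-differentiable image manifolds," *Proc. SPIE*, vol. 5914, 59141B, 2005.

[5] M. Bernstein, V. de Silva, J. C. Langford, and J. B. Tenenbaum, "Graph approximations to geodesics on embedded manifolds," Technical report, Stanford University, 2000.

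[6] E. Arias-Castro and W. Qiao, "Embedding functional data: multidimensional scaling and manifold learning," arXiv:2208.14540.

[7] M. Miranda Jr., D. Pallara, F. Paronetto, and M. Preunkert, "Short-time heat flow and functions of bounded variation in $\mathbb R^N$," *Ann. Fac. Sci. Toulouse Math.*, vol. 16, pp. 125–145, 2007.

[8] B. Galerne, "Computation of the perimeter of measurable sets via their covariogram. Applications to random sets," *Image Anal. Stereol.*, vol. 30, pp. 39–51, 2011.

[9] A. Poliakovsky, "Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga type functionals," arXiv:1703.04208.

[10] A. Poliakovsky, "Asymptotic behavior of the $W^{1/q,q}$-norm of mollified $BV$ functions and applications to singular perturbation problems," *ESAIM Control Optim. Calc. Var.*, vol. 26, art. 77, 2020.

[11] A. M. Svane, "Estimation of intrinsic volumes from digital grey-scale images," arXiv:1309.3842.

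[12] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

[13] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge University Press, 1996.

[14] M. Penrose, *Random Geometric Graphs.* Oxford University Press, 2003.

[15] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, pp. 999–1040, 1984.

[16] I. Fonseca and S. Müller, "Quasi-convex integrands and lower semicontinuity in $L^1$," *SIAM J. Math. Anal.*, vol. 23, pp. 1081–1098, 1992.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.
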